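# The Arrow–Barankin–Blackwell Theorem for Extended Henig Proper Efficiency: A Characterization for Closed Based Cones in Quasi-Complete Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Arrow–Barankin–Blackwell theorem approximates the efficient points of a convex set by properly efficient ones. Its usual infinite-dimensional versions require some compactness of the set or of a base of the ordering cone. We study when it holds for *all* closed convex sets, using the extended Henig proper efficiency of Günther, Khazayel and Tammer, whose dilating cones need only be relatively solid. For a closed convex cone with a base in a quasi-complete Hausdorff locally convex space, three conditions are together necessary and sufficient: the cone has a bounded base, the bounded closed convex subsets of its proper faces are weakly compact, and a weak rotundity condition holds. If one of them fails, some closed convex set has an efficient point but no properly efficient point. As consequences, we settle the case of closed cones in the convex core topology of any real linear space, and we characterize the closed pointed cones in Banach spaces for which the classical theorem holds for all closed convex sets. The latter include the solid Bishop–Phelps cones of locally uniformly rotund norms, and a cone with empty intrinsic core and no weakly compact base.

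**Keywords** Vector optimization · Arrow–Barankin–Blackwell theorem · Henig proper efficiency · Intrinsic core · Cone separation · Weak compactness

**Mathematics Subject Classification** 90C29 · 90C48 · 46A40 · 46B20

## 1 Introduction

Properly efficient solutions of a convex vector optimization problem can be found by scalarization with strictly monotone linear functionals. Whether anything essential is lost by considering only these solutions is a density question. Arrow, Barankin and Blackwell [2] proved density for compact convex subsets of $\mathbb R^n$ with the natural order, and results of this type are called ABB theorems. For general cones in finite dimension, see Hartley [14] and Henig [15].

In normed spaces, Jahn [16] and Petschke [22] treated weakly compact convex sets, for Bishop–Phelps cones and for cones with a bounded base, respectively. Borwein and Zhuang [5] proved density theorems for super efficient points. Compact convex sets in locally convex spaces are covered by Gallagher and Saleh [10] and Fu [9]. Göpfert, Tammer and Zălinescu [12] and Newhall and Goodrich [21] relaxed compactness to asymptotic compactness, and García-Castaño and Melguizo-Padial [11] work with weakly compact sections. All these results give sufficient conditions, and all involve some compactness of the set or of a base of the cone. In the negative direction, Daniilidis, De Bernardi and Miglierina [7] showed that norm density fails for the natural cone of $\ell^2$.

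Günther, Khazayel and Tammer [13] extended Henig proper efficiency by admitting dilating cones that merely have a nonempty intrinsic core. In [13, Sec. 6] they ask for ABB theorems for their concepts. We take up the strongest form of this question: *for which cones $K$ does*

$$\operatorname{Eff}(A,K)\subseteq \operatorname{cl}\operatorname{PEff}(A,K) \tag{1}$$

*hold for every closed convex set $A$?* Here $\operatorname{PEff}$ refers to the extended concept.

Our main result, Theorem 5.1, answers this for closed convex cones with a base in quasi-complete Hausdorff locally convex spaces. These spaces include Banach and Fréchet spaces, duals of Banach spaces with the weak\* topology, and all real linear spaces with the convex core topology used in [13]. Inclusion (1) holds for every closed convex set if and only if:

- $K$ has a bounded base;
- every bounded closed convex subset of a proper face of $K$ is weakly compact;
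- if a positive linear functional vanishes at a nonzero point of $K$ but not on all of $K$, then every bounded sequence in $K$ along which it tends to zero is relatively weakly compact.

Thus compactness is needed only on and near the proper faces. The passage to relatively solid dilating cones is essential in this generality, since with solid ones density can fail even for a ray (Example 5.1). In Banach spaces, the method also characterizes the closed pointed cones for which the classical ABB theorem holds for all closed convex sets (Theorem 5.2). To our knowledge, neither characterization has appeared before.

Section 2 fixes the terminology and collects facts on bounded subsets of cones. Sufficiency is proved in Sect. 3. Necessity is the subject of Sect. 4, where the main difficulty is to produce a bounded base without the Bishop–Phelps theorem. Section 5 contains the characterizations, the nonpointed case, and examples showing that the three conditions are independent. Section 6 lists what remains open.

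## 2 Preliminaries in Preordered Locally Convex Spaces

Let $E$ be a real Hausdorff locally convex space with algebraic dual $E'$ and topological dual $E^*$. Linear functionals on subspaces are extended to elements of $E'$ without comment. The core of a convex set is denoted by $\operatorname{cor}$, and its intrinsic core (the core relative to its affine hull) by $\operatorname{icor}$. The set is *solid* if its core is nonempty and *relatively solid* if its intrinsic core is nonempty. We write $\overline{\operatorname{cone}}\,M$ for the smallest closed convex cone containing $M$.

### 2.1 Convex Cones and Their Faces

Throughout, $K\subseteq E$ is a convex cone that differs from $\ell(K):=K\cap(-K)$, and

$$L:=K-K .$$

We write $y\leqq_K z$ if $z-y\in K$, and $[0,v]_K:=K\cap(v-K)$. Define

$$
\begin{aligned}
K^+&:=\{\varphi\in E'\mid \varphi\ge 0\text{ on }K\}, & K^*&:=K^+\cap E^*,\\
K^{\&}&:=\{\varphi\in E'\mid \varphi>0\text{ on }K\setminus \ell(K)\}, & K^{\partial}&:=K^+\setminus\big(\ell(K^+)\cup K^{\&}\big).
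\end{aligned}
$$

One has $K^{\&}\subseteq K^+$. If $K$ is pointed, $K^\partial$ consists of the positive functionals that vanish at some nonzero point of $K$ but not on all of $K$.

A *face* of $K$ is a convex cone $F\subseteq K$ such that $k,k'\in K$ and $k+k'\in F$ imply $k\in F$. Faces need not be closed. A face is *proper* if $F\ne K$. For a convex cone $M\subseteq K$, the set $K\cap(M-K)$ is a face containing $M$. For $v\in K$, the face $F(v):=K\cap(\mathbb R_+v-K)$ equals $K$ if and only if $v\in\operatorname{icor}K$.

### 2.2 Henig-type Proper Efficiency

We formulate the concepts of [13] in the image space.

**Definition 2.1** (*Efficiency and proper efficiency*) For $A\subseteq E$, let

$$\operatorname{Eff}(A,K):=\{a\in A\mid (a-A)\cap K\subseteq \ell(K)\}.$$

The set $\operatorname{PEff}(A,K)$ is the union of the sets $\operatorname{Eff}(A,Q)$ over all convex cones $Q\neq\ell(Q)$ with $K\setminus\ell(K)\subseteq\operatorname{icor}Q$. Replacing $\operatorname{icor}Q$ by $\operatorname{cor}Q$ defines $\operatorname{PEff}_c(A,K)$. Finally, $\operatorname{Pos}(A,K)$ is the set of points at which some functional in $K^{\&}\cap E^*$ attains its minimum over $A$.

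By [13, Lem. 4.4, Th. 5.1],

$$\operatorname{Pos}(A,K)\subseteq \operatorname{PEff}_c(A,K)\subseteq\operatorname{PEff}(A,K)\subseteq\operatorname{Eff}(A,K).$$

For convex $A$, the set $\operatorname{PEff}_c(A,K)$ consists of the minimizers over $A$ of the functionals in $K^{\&}$ [13, Th. 5.4]. The same separation argument describes the extended concept on slices parallel to $L$.

**Lemma 2.1** *Let $A$ be convex and $a\in A$. Then $a\in\operatorname{PEff}(A,K)$ if and only if some $\psi\in K^{\&}$ satisfies $\psi\le0$ on $(a-A)\cap L$.*

*Proof* Given $\psi$, put $Q:=\{y\in L\mid\psi(y)\ge0\}$. The set $\operatorname{icor}Q=Q\setminus\ell(Q)=\{y\in L\mid \psi(y)>0\}$ contains $K\setminus\ell(K)$ and misses $a-A$.

Conversely, let $a\in\operatorname{Eff}(A,Q)$ with $Q$ as in Definition 2.1. Since $K\setminus\ell(K)$ spans $L$, the space $Y:=Q-Q$ contains $L$. The convex set $(a-A)\cap Y$ contains $0$ and misses $\operatorname{icor}Q$, which is the core of $Q$ in $Y$. Algebraic separation in $Y$ gives $\psi$ with $\psi\le0$ on $(a-A)\cap Y$ and $\psi>0$ on $\operatorname{icor}Q$. □

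**Definition 2.2** (*ABB property*) The cone $K$ has the *ABB property* if (1) holds for every closed convex set $A\subseteq E$.

### 2.3 Bounded Subsets of the Ordering Cone

From here to the end of Sect. 4, we assume:

> **(H)** $K$ is closed, its closed bounded subsets are complete, and some $e\in E^*$ is strictly positive on $K\setminus\{0\}$.

The completeness requirement is automatic if $E$ is quasi-complete. The last requirement is what we mean by saying that $K$ *has a base*. It makes $K$ pointed. For $\psi\in K^{\&}$, put $B_\psi:=\{k\in K\mid\psi(k)=1\}$.

We can now state the three conditions.

> **(B)** $B_\psi$ is bounded for some $\psi\in K^{\&}\cap E^*$.
>
> **(F)** Every bounded closed convex subset of $E$ that lies in a proper face of $K$ is weakly compact.
>
> **(R)** If $\varphi\in K^\partial$, then every bounded sequence $(k_n)$ in $K$ with $\varphi(k_n)\to0$ is relatively weakly compact.

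If $B_\psi$ in (B) can be chosen weakly compact, we say that $K$ has a *weakly compact base*.

A *monotone gauge* is a positively homogeneous function $\rho:K\to\mathbb R_+$ that is increasing for $\leqq_K$. Every $\varphi\in K^+$ restricts to one.

**Lemma 2.2** *Let $(k_n)$ be a bounded sequence in $K$, and let $\lambda\in\ell^1_+$. Then:*

1° *$\sum_n\lambda_nk_n$ converges to a point of $K$.*

2° *Every monotone gauge is bounded on bounded subsets of $K$.*

3° *$\varphi(\sum_n\lambda_nk_n)=\sum_n\lambda_n\varphi(k_n)$ for all $\varphi\in K^+$.*

*Proof* 1° The partial sums form a bounded Cauchy sequence in $K$.

2° If $(v_n)\subseteq K$ is bounded and $\rho(v_n)\ge4^n$, then $\rho(\sum_j2^{-j}v_j)\ge2^n$ for all $n$, which is impossible.

3° The $N$-th remainder lies in $(\sum_{n>N}\lambda_n)\operatorname{cl}\operatorname{conv}\{k_n\}$. Apply 2°. □

We use the Kadec–Pełczyński selection theorem in the following form.

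**Proposition 2.1** ([1, Th. 1.5.6]) *A bounded sequence in a Banach space that has no weakly convergent subsequence has a basic subsequence.*

**Lemma 2.3**

1° *A bounded subset of $K$ that is not relatively weakly compact contains a sequence that is not relatively weakly compact.*

2° *Let $(k_n)\subseteq K$ be bounded and not relatively weakly compact. Let $x_n:=k_n+y_n$, where $(y_n)$ is a convergent sequence in a finite-dimensional subspace of $E$. After passing to a subsequence,*

$$\overline{\operatorname{cone}}\{x_n\}=\Big\{\sum_n\lambda_nx_n\ \Big|\ \lambda\in\ell^1_+\Big\}. \tag{2}$$

*Proof* Embed $E$ in a product of Banach spaces. Let $M\subseteq K$ be bounded. Its closed convex hull is complete, hence closed and weakly closed in the product. By Tychonoff's theorem, $M$ is therefore relatively weakly compact in $E$ if all its coordinate projections are relatively weakly compact.

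If $M$ is not relatively weakly compact, the Eberlein–Šmulian theorem thus gives a continuous linear map $T$ into a Banach space $Y$ and a sequence in $M$ whose image has no weakly convergent subsequence. This proves 1°.

For 2°, apply this to $M=\{k_n\}$. Along a subsequence, $(Tx_n)$ has no weakly convergent subsequence. In particular, it is not weakly null. Passing to further subsequences, we may assume that $(Tx_n)$ is basic and that $a_n:=y^*(Tx_n)\ge1$ for some $y^*\in Y^*$.

Let $x=\lim_\alpha\sum_n\lambda_n^\alpha x_n$ with finitely supported $\lambda^\alpha\ge0$. The coefficient functionals are continuous, so $\lambda_n:=\lim_\alpha\lambda_n^\alpha$ exists and $Tx=\sum_n\lambda_nTx_n$. Applying $y^*$ gives $\sum_na_n\lambda_n^\alpha\to\sum_na_n\lambda_n<\infty$. For nonnegative sequences, coordinatewise convergence together with convergence of the sums implies convergence in $\ell^1$. Hence $\|\lambda^\alpha-\lambda\|_1\to0$. Since $(x_n)$ is bounded, $x=\sum_n\lambda_nx_n$. The reverse inclusion in (2) follows from Lemma 2.2 (1°). □

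## 3 Density of Properly Efficient Points

Assume (B), and choose $e$ so that $B:=B_e$ is bounded. For $y\in L$, define

$$\|y\|_L:=\inf\{e(k)+e(k')\mid k,k'\in K,\ y=k-k'\}.$$

Every continuous seminorm $p$ satisfies $p\le(\sup_Bp)\|\cdot\|_L$ on $L$. So $\|\cdot\|_L$ is a norm and the inclusion $L\to E$ is continuous. Moreover, $\|k\|_L=e(k)$ on $K$.

The space $L$ is complete. Indeed, an absolutely convergent series in $L$ is the difference of two series $\sum k_n$ with $k_n\in K$ and $\sum e(k_n)<\infty$. Such a series converges in $E$ by Lemma 2.2. Its remainders lie in $K$ and their $e$-values tend to zero, so it converges in $L$. We denote the closed unit ball of the Banach space $L$ by $U$ and its dual by $L^*$.

We need the Brøndsted–Rockafellar theorem for indicator functions.

**Proposition 3.1** ([23, Sec. 3]) *Let $D$ be a closed convex subset of a Banach space $Y$ with $0\in D$. Let $\delta,t>0$, and let $\varphi\in Y^*$ satisfy $\sup_D\varphi\le\delta$. Then there are $d\in D$ and $\psi\in Y^*$ with $\|d\|\le\delta/t$, $\|\psi-\varphi\|\le t$ and $\psi(d)=\sup_D\psi$.*

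**Lemma 3.1** *Let $Y$ and $D$ be as in Proposition 3.1. Let $M$ be a nonempty convex subset of the unit ball of $Y$ with $\operatorname{dist}(D,\delta M)>0$ for some $\delta>0$. Then some $\psi\in Y^*$ with $\psi\ge\frac12$ on $M$ attains its maximum over $D$ at a point of norm at most $2\delta$.*

*Proof* Strong separation gives $\varphi\in Y^*$ with $0\le\sup_D\varphi<\delta\inf_M\varphi$. Normalize so that $\inf_M\varphi=1$, and apply Proposition 3.1 with $t=\frac12$. □

The next lemma uses the standard convex series argument (cf. Jameson [18]).

**Lemma 3.2** *Let $D$ be a bounded closed convex subset of the Banach space $L$ with $D\cap K=\{0\}$. For every $\varepsilon>0$, there is $\varphi\in L^*$ with $\|\varphi\|=1$, $\varphi\ge0$ on $K$ and $\sup_D\varphi\le\varepsilon$.*

*Proof* Suppose that $\varepsilon U$ lies in the $\|\cdot\|_L$-closure of $D-K$. Take $y_0\in\varepsilon B$, and choose successively $d_i\in D$, $k_i\in K$ and $y_i\in\varepsilon U$ with

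$$y_{i-1}=d_i-k_i+\tfrac12y_i .$$

The sequences $(d_i)$ and $(k_i)$ are bounded, and $\frac12y_0=\sum_{i\ge1}2^{-i}d_i-\sum_{i\ge1}2^{-i}k_i$. So $\sum_i2^{-i}d_i$ is a nonzero point of $D\cap K$, a contradiction.

Hence some $y\in\varepsilon U$ lies outside that closure. Separation gives $\varphi$ of norm one with $\sup_{D-K}\varphi\le\varphi(y)\le\varepsilon$. This functional has the stated properties. □

**Theorem 3.1** *Assume* (H), (B), (F) *and* (R). *Let $A\subseteq E$ be closed and convex. Then every $a\in\operatorname{Eff}(A,K)$ is the limit of points $a_n\in\operatorname{PEff}(A,K)\cap(a+L)$ with $\|a_n-a\|_L\to0$.*

*Proof* The set $D:=(a-A)\cap L$ is closed and convex in $L$, and $D\cap K=\{0\}$. By Lemma 2.1, $a-d\in\operatorname{PEff}(A,K)$ whenever a functional in $K^{\&}$ attains its maximum over $D$ at $d$. If $D$ and $\delta B$ have positive distance in $L$ for every $\delta>0$, Lemma 3.1 finishes the proof.

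Otherwise, there are $\delta>0$, $k_n\in\delta B$ and $d_n\in D$ with $\eta_n:=\|d_n-k_n\|_L\to0$. We show that $a$ itself is then properly efficient.

A weak cluster point of $(k_n)$ in $E$ would also be one of $(d_n)$, so it would lie in $\delta B\cap(a-A)=\emptyset$. Hence no subsequence of $(k_n)$ is relatively weakly compact. By Lemma 2.3, we may assume that (2) holds for $(k_n)$.

The face $K\cap(\overline{\operatorname{cone}}\{k_n\}-K)$ contains the closed convex hull of $\{k_n\}$, so it equals $K$ by (F). Thus each $k\in K$ satisfies $k\leqq_K\sum_n\lambda_nk_n$ for some $\lambda\in\ell^1_+$. Consequently, the positive functionals $\varphi\in L^*$ with $\sup_n\varphi(k_n)\le1$ are pointwise bounded on $L$. The uniform boundedness principle yields $\gamma>0$ such that

$$\sup_n\varphi(k_n)\ge\gamma\|\varphi\|\qquad\text{for all positive }\varphi\in L^*. \tag{3}$$

Choose $r>\sup_n\|d_n\|_L$. By Lemma 3.2, there are positive $\varphi_j\in L^*$ of norm one with $\varphi_j\le1/j$ on $D\cap rU$. In particular,

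$$\varphi_j(k_n)\le 1/j+\eta_n. \tag{4}$$

Fix $N$ with $\eta_n\le\gamma/3$ for all $n>N$. For $j\ge3/\gamma$, (3) and (4) give

$$\varphi_j(k_1+\dots+k_N)\ge\gamma .$$

Let $\varphi$ be a weak\* cluster point of $(\varphi_j)$ in $L^*$. It is positive and does not vanish identically on $K$. By (4), $\varphi(k_n)\to0$, so (R) forces $\varphi\in K^{\&}$. Finally, $\varphi\le0$ on $D\cap rU$, and hence on $D$ by convexity. Thus $a\in\operatorname{PEff}(A,K)$. □

**Remark 3.1** The first case of the proof is the familiar approximation of strictly efficient points (cf. [3, 5, 6]). Compactness assumptions usually serve to exclude the second case. Under (F) and (R) that case may occur, but only at points that are already properly efficient.

**Remark 3.2** For the problem of minimizing $f$ over $\Omega$, Theorem 3.1 applies if $f[\Omega]$ is closed and convex. It also applies if $f[\Omega]+K$ is closed and convex, because the two sets have the same efficient points.

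## 4 Convex Sets without Properly Efficient Points

### 4.1 Blocking Cones

**Definition 4.1** (*Blocking cone*) A closed convex cone $C\subseteq E$ is *blocking* if $C\subseteq L$, $C\cap K=\{0\}$, and no $\psi\in K^{\&}$ satisfies $\psi\le0$ on $C$.

A linear functional that attains its maximum over a cone is nonpositive on it. By Lemma 2.1, a blocking cone therefore satisfies

$$0\in\operatorname{Eff}(-C,K),\qquad\operatorname{PEff}(-C,K)=\emptyset. \tag{5}$$

All our blocking cones have the form

$$C=\overline{\operatorname{cone}}\{x_n\mid n\ge1\},\qquad x_n=k_0+k_n-\varepsilon_nu, \tag{6}$$

where $k_0\in K\setminus\{0\}$, $k_n,u\in K$ and $0<\varepsilon_n\to0$. If $\psi\in K^+$ is nonpositive on $C$, then $\psi(k_0)\le\varepsilon_n\psi(u)$ for all $n$, so $\psi(k_0)=0$. Hence a cone (6) is blocking as soon as $C\subseteq L$ and $C\cap K=\{0\}$. Subsequences are always taken in $(k_n)$ and $(\varepsilon_n)$ simultaneously.

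The link between lack of weak compactness and failure of separation is classical (see James [17]). Here it takes the following form.

**Proposition 4.1** *If there is no blocking cone, then* (F) *and* (R) *hold.*

*Proof* Suppose that a proper face $F$ contains a bounded closed convex set $M$ that is not weakly compact. Choose $k_0\in M\setminus\{0\}$ and $u\in K\setminus F$. By Lemma 2.3, there are $k_n\in M$ and $\varepsilon_n$ for which the cone (6) satisfies (2). Each nonzero $x\in C$ then has the form $w-\varepsilon u$ with $\varepsilon>0$ and $w\in\mathbb R_+M\subseteq F$. So $x\in L$. Moreover, $x\in K$ would imply $u\in F$. Hence $C$ is blocking.

Suppose next that (R) fails for $\varphi\in K^\partial$ and $(k_n)$. Choose $k_0\in K\setminus\{0\}$ and $u\in K$ with $\varphi(k_0)=0$ and $\varphi(u)=1$. Put $\varepsilon_n:=\varphi(k_n)+1/n$, so that $\varphi(x_n)<0$. Pass to a subsequence satisfying (2). By Lemma 2.2, $C\subseteq L$ and $\varphi<0$ on $C\setminus\{0\}$. Again $C$ is blocking. □

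### 4.2 Cones Generated by Unbounded Sequences

**Lemma 4.1** *In* (6), *let $(k_n)$ be unbounded with $e(k_n)\le1$ for $n\ge1$. After passing to a subsequence, the following holds. Each $x\in C$ is the limit of a net $\sum_n\lambda^\alpha_nx_n$, where the $\lambda^\alpha\ge0$ are finitely supported and converge in $\ell^1$ to some $\lambda$. The vectors*

$$r_N:=x-\sum_{n\ge1}\lambda_n(k_0-\varepsilon_nu)-\sum_{1\le n\le N}\lambda_nk_n\qquad(N\ge0) \tag{7}$$

*belong to $K$, and $e(r_N)\le\sum_{n>N}\lambda_n$. In particular, $C\subseteq L$, and $\lambda\ne0$ if $x\ne0$.*

*Proof* Unbounded sets are weakly unbounded. Passing to a subsequence, we may therefore assume that $g(x_n)\ge n$ for some $g\in E^*$. If $\sum_n\lambda_n^\alpha x_n\to x$, then eventually $\sum_nn\lambda_n^\alpha\le g(x)+1$. This inequality defines a compact subset of $\ell^1_+$, so a subnet of $(\lambda^\alpha)$ converges in $\ell^1$ to some $\lambda$.

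Along this subnet, $r_N=\lim_\alpha\sum_{n>N}\lambda_n^\alpha k_n$. This gives $r_N\in K$ and the estimate. Taking $N=0$ shows that $x\in L$. If $\lambda=0$, then $x=r_0\in K$ and $e(x)=0$, so $x=0$. □

For $u\in K\setminus\{0\}$ and $y\in K$, define

$$S_u:=\{h\in K^*\mid h(u)=1\},\qquad m_u(y):=\inf_{h\in S_u}h(y).$$

The set $S_u$ contains $e/e(u)$, and $m_u$ is increasing. Every $h\in K^*$ is nonnegative at $y-m_u(y)u$. Since $K$ is closed, this gives

$$y-m_u(y)u\in K. \tag{8}$$

**Lemma 4.2** *Suppose that there is no blocking cone. Let $k_0,u\in K\setminus\{0\}$, and let $h_l\in S_u$ satisfy $h_l(k_0)\to0$. Then every sequence $(k_n)_{n\geq 1}$ in $K$ with $e(k_n)\le1$ and $s_n:=\sup_lh_l(k_n)\to0$ is bounded.*

*Proof* Assume that $(k_n)$ is unbounded. We may suppose that all $s_n$ are finite. Put $\varepsilon_n:=s_n+1/n$ and pass to a subsequence as in Lemma 4.1. For $x\in C\setminus\{0\}$, the continuity of $h_l$ and the convergence in $\ell^1$ give

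$$h_l(x)\le h_l(k_0)\sum_n\lambda_n-\sum_n\lambda_n(\varepsilon_n-s_n).$$

Since $\lambda\neq0$, the right-hand side is negative for large $l$. So $x\notin K$, and $C$ is blocking, a contradiction. □

The iteration in the next proof is modeled on the variational principle of Borwein and Preiss [4]. It takes the place of the Bishop–Phelps theorem, which is not available in $E$.

**Lemma 4.3** *Suppose that $\dim L\ge2$ and that there is no blocking cone. Then:*

1° *Every order interval $[0,u]_K$ is bounded.*

2° *If $\operatorname{icor}K=\emptyset$, every order interval is weakly compact.*

3° *If $V\subseteq K$ is bounded and $0$ lies in its weak closure, then $\inf_V\rho=0$ for every monotone gauge $\rho$.*

*Proof* 1° We may assume that $u\in K$ and $e(u)=1$. Take $y\in K\setminus\mathbb Ru$. By (8), $k_0:=y-m_u(y)u\in K\setminus\{0\}$, and there are $h_l\in S_u$ with $h_l(k_0)\to0$. If $[0,u]_K$ were unbounded, there would be an unbounded sequence with $k_n\in\frac1n[0,u]_K$. This contradicts Lemma 4.2.

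2° The interval $[0,u]_K$ lies in the proper face $F(u)$. Apply 1° and Proposition 4.1.

3° Choose linearly independent $u,y_0\in K$, and $g\in E^*$ with $g(u)=0<g(y_0)$. Rescale $y_0$ so that $g(y_0)>\sup_V|g|$. Write $m:=m_u$.

For $n=1,2,\dots$, first choose $h_n\in S_u$ and then $v_n\in V$ such that

$$h_n(y_{n-1})\le m(y_{n-1})+4^{-n},\qquad e(v_n)\le\tfrac1n,\qquad h_l(v_n)\le4^{-n}\quad(l\le n),$$

and put $y_n:=y_{n-1}+2^{-n}v_n$. The choice of $v_n$ is possible because $0$ lies in the weak closure of $V$.

By Lemma 2.2, $y:=\lim y_n$ exists, and $y_n\leqq_K y$. Also $g(y)>0$, so $y\notin\mathbb Ru$. From $y=y_{n-1}+\sum_{j\ge n}2^{-j}v_j$ we obtain

$$m(y)\le h_n(y)\le m(y_{n-1})+2\cdot4^{-n}\le m(y)+2\cdot4^{-n}. \tag{9}$$

Hence $k_0:=y-m(y)u\in K\setminus\{0\}$ satisfies $h_n(k_0)\to0$. For $l>n$, using (9) first for $l$ and then for $n$ gives

$$m(y_{n-1})+2^{-n}h_l(v_n)\le h_l(y)\le m(y)+2\cdot4^{-l}\le m(y_{n-1})+4\cdot4^{-n}.$$

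Together with the choice of $v_n$, this shows that $\sup_lh_l(v_n)\le2^{2-n}$.

By Lemma 4.2, the sequence $(nv_n)$ is bounded. By Lemma 2.2 (2°), so is $(n\rho(v_n))$. Thus $\rho(v_n)\to0$. □

### 4.3 Existence of a Bounded Base

**Proposition 4.2** *Suppose that there is no blocking cone. If $K$ is relatively solid or $K^\partial\ne\emptyset$, then* (B) *holds.*

*Proof* We may assume that $\dim L\ge2$. It suffices to find a possibly discontinuous $\psi\in K^{\&}$ with $B_\psi$ bounded. Indeed, Lemma 4.3 (3°) with $\rho=\psi$ then gives $0\notin\operatorname{cl}B_\psi$. So some $h\in E^*$ satisfies $h\ge1$ on $B_\psi$, and $B_h\subseteq[0,1]\cdot B_\psi$ is bounded.

*Case 1: there is $u\in\operatorname{icor}K$.* Consider the seminorm

$$\rho(y):=\inf\{t>0\mid -tu\leqq_K y\leqq_K tu\}\qquad(y\in L).$$

It is a monotone gauge on $K$, and $k\leqq_K\rho(k)u$ for $k\in K$ because $K$ is closed. The set $V:=\{k\in K\mid\rho(k)=1\}$ lies in $[0,u]_K$. By Lemma 4.3, it is bounded and its weak closure omits $0$. By homogeneity, there are $g_1,\dots,g_s\in E^*$ with

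$$\rho\le\max_ig_i\quad\text{on }K.$$

A standard Hahn–Banach argument dominates each $g_i$ by a positive functional. The function $q_i(k):=\sup_{[0,k]_K}g_i$ is superadditive and positively homogeneous on $K$. With $c_i:=q_i(u)<\infty$, it satisfies $\max\{0,g_i\}\le q_i\le c_i\rho$. Therefore

$$p_i(y):=\inf_{k\in K}\big(c_i\rho(y+k)-q_i(k)\big)\ge-c_i\rho(y)$$

is a finite sublinear function on $L$, and $p_i(-k)\le-q_i(k)$ for $k\in K$. Any linear $\psi_i\le p_i$ satisfies $\psi_i\ge\max\{0,g_i\}$ on $K$. Then $\psi:=\sum_i\psi_i\ge\rho$ on $K$. So $\psi\in K^{\&}$, and $B_\psi\subseteq[0,u]_K$ is bounded.

*Case 2: $\operatorname{icor}K=\emptyset$ and there is $\varphi\in K^\partial$.* We claim that $B_{e+\varphi}$ is bounded. Otherwise, there is an unbounded sequence $(k_n)$ in $K$ with $(e+\varphi)(k_n)=1/n$. Choose $k_0\in K\setminus\{0\}$ and $u\in K$ with $\varphi(k_0)=0$ and $\varphi(u)=1$. Put $\varepsilon_n:=2/n$ and pass to a subsequence as in Lemma 4.1.

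Let $x\in C\setminus\{0\}$. The vectors $r_N$ from (7) decrease and lie in $[0,r_0]_K$, which is weakly compact by Lemma 4.3 (2°). Since $e(r_N)\to0$, their only weak cluster point is $0$. By Lemma 4.3 (3°), the decreasing sequence $\varphi(r_N)$ tends to zero. Applying $\varphi$ to (7) and letting $N\to\infty$ yields

$$\varphi(x)=\sum_n\lambda_n\big(\varphi(k_n)-\varepsilon_n\big)<0 .$$

So $x\notin K$, and $C$ is blocking, a contradiction. □

## 5 Characterization Results

### 5.1 Locally Convex Spaces and Real Linear Spaces

**Theorem 5.1** *Let $E$ be a real Hausdorff locally convex space, and let $K\ne\{0\}$ be a closed convex cone with a base. Suppose that the closed bounded subsets of $K$ are complete, as is the case if $E$ is quasi-complete. The following are equivalent:*

1° *$K$ has the ABB property.*

2° *Every closed convex set $A$ with $\operatorname{Eff}(A,K)\ne\emptyset$ satisfies $\operatorname{PEff}(A,K)\ne\emptyset$.*

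3° *$K$ satisfies* (B), (F) *and* (R).

*Proof* Theorem 3.1 gives 3° ⇒ 1°, and 1° ⇒ 2° is immediate.

Assume 2°. By (5), there is no blocking cone, so (F) and (R) hold by Proposition 4.1. By Proposition 4.2, it remains to show that $K^\partial\ne\emptyset$ when $\operatorname{icor}K=\emptyset$.

In that case $\dim L\ge2$, so some $g\in E^*$ takes both signs on $K$. Consider the closed convex set

$$A:=\{k\in K\mid g(k)=1\}\subseteq L,$$

and fix $v\in A$. By Lemma 4.3 (2°), $e$ attains its minimum over $A\cap[0,v]_K$. Any minimizer is an efficient point of $A$. By 2° and Lemma 2.1, there are $k_0\in A$ and $\psi\in K^{\&}$ with $\psi\ge\mu:=\psi(k_0)>0$ on $A$.

Put $\varphi:=\psi-\mu g$ and let $k\in K$. If $g(k)>0$, then $\varphi(k)\ge0$ by homogeneity. If $g(k)\le0$, then $\varphi(k)\ge\psi(k)\ge0$, and $\varphi(k)>0$ when $g(k)<0$. Since $\varphi(k_0)=0$, we conclude that $\varphi\in K^\partial$. □

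**Corollary 5.1** *Let $K\neq\{0\}$ be a closed convex cone with a base.*

1° *If $K$ has a weakly compact base, then it has the ABB property, whether or not $E$ is quasi-complete.*

2° *If $E$ is semi-reflexive, the ABB property is equivalent to* (B).

3° *If $K$ is relatively solid and satisfies* (H), *the ABB property is equivalent to* (B) *and* (R) *together.*

*Proof* In 1° and 2°, every bounded subset of $K$ lies in a weakly compact set, and weakly compact sets are complete. So (H), (F) and (R) hold.

For 3°, we show that (R) implies (F). A proper face $F\ne\{0\}$ misses $\operatorname{icor}K$. Algebraic separation in $L$ gives $\varphi\in K^\partial$ vanishing on $F$. By (R) and Lemma 2.3 (1°), bounded subsets of $F$ are relatively weakly compact. □

The framework of [13] allows nonpointed cones. For these, density holds only in a degenerate case, and no closedness or completeness is needed to see this.

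**Proposition 5.1** *Let $K$ be a convex cone with $K\ne\ell(K)\ne\{0\}$. Then $K$ has the ABB property if and only if $K=(\operatorname{icor}K)\cup\ell(K)$.*

*Proof* If the equality holds, we may take $Q=K$ in Definition 2.1, so $\operatorname{PEff}(A,K)=\operatorname{Eff}(A,K)$.

Otherwise, choose $k_0\in K\setminus(\ell(K)\cup\operatorname{icor}K)$, $u\in K\setminus F(k_0)$ and $z\in\ell(K)\setminus\{0\}$. No vector $\beta k_0+\gamma z-\alpha u$ with $\alpha>0$ lies in $K$, since this would give $\alpha u\leqq_K|\beta|k_0$. It follows that $k_0,z,u$ are linearly independent, and that

$$C:=\{\beta k_0+\gamma z-\alpha u\mid\alpha,\gamma\ge0,\ \beta^2\le\alpha\gamma\}\subseteq L$$

is a closed convex cone with $C\cap K\subseteq\ell(K)$. Thus $0\in\operatorname{Eff}(-C,K)$. Since $k_0+nz-u/n\in C$ for all $n$, no functional in $K^{\&}$ is nonpositive on $C$. By Lemma 2.1, $\operatorname{PEff}(-C,K)=\emptyset$. □

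The convex core topology $\tau_c$ is the finest locally convex topology of a real linear space. All linear functionals are $\tau_c$-continuous, and $\tau_c$-bounded sets are finite-dimensional.

**Corollary 5.2** *Let $E$ be a real linear space with the topology $\tau_c$, and let $K\ne\ell(K)$ be a $\tau_c$-closed convex cone. Then $K$ has the ABB property if and only if it is pointed and finite-dimensional, or $K=(\operatorname{icor}K)\cup\ell(K)$.*

*Proof* The first alternative suffices by Corollary 5.1 (1°). The second suffices because one may take $Q=K$.

Conversely, let $K$ have the ABB property. By Proposition 5.1, we may assume that $K$ is pointed. Lemma 2.1 for $A=\{0\}$ gives $K^{\&}\ne\emptyset$, so (H) holds. By Theorem 5.1, $K$ has a bounded base, and is therefore finite-dimensional. □

Theorem 5.1 becomes false if $\operatorname{PEff}$ is replaced by $\operatorname{PEff}_c$. The reason is the existence of closed convex sets without support points, which goes back to Klee [20].

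**Example 5.1** Let $E=\bigcup_m\mathbb R^m$ be the space of finitely supported sequences, with unit vectors $b_m$ and topology $\tau_c$. Using Euclidean distances, define

$$A_1:=\mathbb R_+,\qquad A_{m+1}:=\{(y,s)\in\mathbb R^m\times\mathbb R\mid s\ge\operatorname{dist}(y,A_m)^2\}.$$

Then $A:=\bigcup_mA_m$ is convex, and $A\cap\mathbb R^m=A_m$.

The set $A$ is closed. Given $y\in\mathbb R^m\setminus A_m$, choose a linear $\varphi$ on $\mathbb R^m$ with $\varphi(y)+1<\inf_{A_m}\varphi$. Extend it step by step, taking $\varphi(b_{j+1})$ so large that $\inf_{A_{j+1}}\varphi\ge\inf_{A_j}\varphi-2^{-j}$. The extension separates $y$ strictly from $A$.

If a linear functional attains its minimum over $A$ at $a\in A_m$, then it vanishes on $\mathbb R^m$. Indeed, $a+tv+t^2b_{m+1}\in A$ for all $t\in\mathbb R$ and all unit vectors $v\in\mathbb R^m$. Since $m$ can be arbitrarily large, the functional is zero.

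For the ray $K:=\mathbb R_+b_1$, we thus have $0\in\operatorname{Eff}(A,K)=\operatorname{PEff}(A,K)$, whereas $\operatorname{PEff}_c(A,K)=\emptyset$.

### 5.2 The Classical Theorem in Banach Spaces

Statement 3° below is the kind of strict cone separation that Klee [19] established for locally compact cones.

**Theorem 5.2** *Let $K\ne\{0\}$ be a closed, pointed, convex cone in a Banach space $E$. The following are equivalent:*

1° *$\operatorname{Pos}(A,K)$ is norm dense in $\operatorname{Eff}(A,K)$ for every closed convex set $A$.*

2° *The same holds for every bounded closed convex set $A$.*

3° *For every closed convex cone $C$ with $C\cap K=\{0\}$, some $\psi\in K^{\&}\cap E^*$ is nonpositive on $C$.*

4° *$K$ has a weakly compact base, or $K-K=E$ and $K$ satisfies* (B), (F) *and* (R).

*Proof* The implication 1° ⇒ 2° is trivial.

2° ⇒ 3°. Let $A$ be the intersection of $-C$ with the closed unit ball. Since $0\in\operatorname{Eff}(A,K)$, some $\psi\in K^{\&}\cap E^*$ attains its minimum over $A$ at a point of norm less than one. By convexity, this point minimizes $\psi$ over $-C$. So $\psi\le0$ on $C$.

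3° ⇒ 4°. Taking $C=\{0\}$ gives (H). There is no blocking cone, so (F) and (R) hold. If $\dim L=1$, then (B) is clear.

If $\dim L\ge2$, the set $(\operatorname{cl}L)\setminus\{0\}$ is connected, so $K$ has a nonzero boundary point in $\operatorname{cl}L$. By the Bishop–Phelps theorem [23, Sec. 3], the support points of a closed convex subset of a Banach space are dense in its boundary. Applied in $\operatorname{cl}L$, this gives $K^\partial\ne\emptyset$. Proposition 4.2 yields (B).

Suppose now that $L\ne E$ and that a bounded base $B$ is not weakly compact. Form (6) with $k_n\in B$, but with $u\in E\setminus L$. By Lemma 2.3, we can arrange (2). Then $C\cap L=\{0\}$, while every positive functional that is nonpositive on $C$ vanishes at $k_0$. This contradicts 3°.

4° ⇒ 1°. Let $a\in\operatorname{Eff}(A,K)$. If $B$ is a weakly compact base, scaled to lie in the unit ball, then $\operatorname{dist}(a-A,\delta B)>0$ for all $\delta>0$. Lemma 3.1 with $Y=E$ gives the claim.

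In the other case, $\|\cdot\|_L$ is an equivalent norm on $E$ by the open mapping theorem. Positive functionals are bounded on a bounded base by Lemma 2.2, so they are continuous. Hence $\operatorname{PEff}(A,K)=\operatorname{Pos}(A,K)$ by Lemma 2.1, and Theorem 3.1 applies. □

**Remark 5.1** Density under weak compactness of the base belongs to the classical Banach space theory (cf. [5]). The new parts of Theorem 5.2 are the second alternative in 4° and the necessity of 4°. The cone $\ell^2_+$ studied in [7] violates only (B). The cone $\ell^1_+$ has a bounded base but violates (F). So weak compactness in Petschke's theorem [22] cannot simply be replaced by closedness and boundedness.

A Banach space is *nearly very convex* (see [24]) if the following holds: whenever a functional $g$ of norm one attains its norm, every sequence $(y_n)$ in the unit ball with $g(y_n)\to1$ is relatively weakly compact. Reflexive spaces and locally uniformly rotund (LUR) spaces have this property. Every separable Banach space has an equivalent LUR norm [8, Ch. II]. The next result identifies the norms for which the compactness assumption of Jahn [16] can be dropped for all solid Bishop–Phelps cones.

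**Corollary 5.3** *A Banach space $E$ is nearly very convex if and only if every Bishop–Phelps cone*

$$K=\{y\in E\mid x^*(y)\ge\|y\|\},\qquad x^*\in E^*,\quad\|x^*\|>1,$$

*satisfies statement* 1° *of Theorem* 5.2.

*Proof* These cones are solid and satisfy (B). By Theorem 5.2 and the proof of Corollary 5.1 (3°), only (R) is at issue.

Let $E$ be nearly very convex. Let $\varphi\in K^\partial$ vanish at $k_0\in K$, where $\|k_0\|=1$. The constraint $\|y\|-x^*(y)\le0$ satisfies Slater's condition. So there is $\mu\ge0$ with $\varphi\ge\mu(x^*-\|\cdot\|)$ on $E$, and $\mu>0$ because $\varphi\ne0$. Then $g:=x^*-\varphi/\mu$ satisfies $\|g\|=g(k_0)=1$, and

$$0\le\|k\|-g(k)\le\varphi(k)/\mu\qquad(k\in K).$$

Let $(k_n)\subseteq K$ be bounded with $\varphi(k_n)\to0$. Along any subsequence bounded away from zero, $g(k_n/\|k_n\|)\to1$. So every subsequence of $(k_n)$ has a weakly convergent subsequence, and (R) follows.

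Conversely, suppose that $\|g\|=g(k_0)=\|k_0\|=1$, and that $g(y_n)\to1$ for a sequence in the unit ball without weakly convergent subsequences. Then $E$ is infinite-dimensional. Choose $\varphi\in E^*$ of norm $3$ that annihilates $k_0$ and a weak\* cluster point of $(y_n)$ in $E^{**}$. Along a subsequence, $\varphi(y_n)\to0$.

For $x^*:=g+\varphi$, we have $\|x^*\|\ge2$, $k_0\in K$ and $\varphi\in K^\partial$. Choose $u$ with $x^*(u)-\|u\|=1$. The points $k_n:=y_n+|1-x^*(y_n)|\,u$ lie in $K$, and $\|k_n-y_n\|\to0$. They violate (R). □

**Example 5.2** The norm $\|x\|_1+\|x\|_2$ on $\ell^1$ is strictly convex. It is not nearly very convex: consider $g(x)=x_1+\sum_ix_i$ and the normalized indicator sequences of $\{n+1,\dots,2n\}$. So one of its solid Bishop–Phelps cones violates (R). On a proper face of this cone the norm equals $x^*$, so by strict convexity the face is at most a ray. Thus (B) and (F) do not imply (R).

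The last example shows that a cone can satisfy the ABB theorem although it has empty intrinsic core and no weakly compact base. It also shows that (B) and (R) do not imply (F).

**Example 5.3** Let $X$ be either $c_0$ or the James space $J$ of null sequences of finite quadratic variation, with an equivalent LUR norm. In both spaces the unit vectors $b_i$ form a bounded basis, and all monotone null sequences belong to $X$. The bidual $J^{**}$ is the sequence space $J\oplus\mathbb R(1,1,\dots)$; see [1, Sec. 3.4]. Inequalities between sequences are meant coordinatewise. Define

$$G(x):=\|x\|^2+\sum_i\frac{4^{-i}}{x_i}\quad\text{if all }x_i>0,\qquad G(x):=+\infty\quad\text{otherwise}.$$

This function is lower semicontinuous and strictly convex on its domain. Put $x^0:=(2^{-i})_i$, fix $r>G(x^0)$, and let

$$W:=\{x\in X\mid G(x)\le r\},\qquad K:=\mathbb R_+\cdot(\{1\}\times W)\subseteq E:=\mathbb R\times X.$$

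Then $K$ is closed and satisfies (B).

For $y\ge0$ in $X$, we have $x^0+\varepsilon y\in W$ for small $\varepsilon>0$. The nonnegative sequences span $X$, because $|y|$ is dominated by a monotone null sequence for each $y\in X$. Hence $K-K=E$. Since $E$ is not reflexive, $K$ has no weakly compact base.

For $x\in W$, the points $x-2x_ib_i$ lie outside $W$ and converge to $x$. So $K$ has empty interior. Core and interior coincide for closed convex sets in Banach spaces, so $\operatorname{icor}K=\operatorname{cor}K=\emptyset$.

*Condition* (R) *holds in both cases.* Let $\varphi\in K^\partial$ vanish at $(1,\bar x)$, where $\bar x\in W$. As in the proof of Theorem 5.2, $\varphi$ is continuous. So $\varphi(1,x)=x^*(\bar x-x)$ with $x^*\in X^*\setminus\{0\}$. Slater's condition gives $\mu\ge0$ with

$$x^*(x-\bar x)\le\mu\,(G(x)-r)\qquad\text{whenever }G(x)<\infty.$$

If $\mu=0$, testing with $\bar x\pm\varepsilon b_i$ gives $x^*=0$. Hence $\mu>0$.

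Let $w^n\in W$ satisfy $\varphi(1,w^n)\to0$. Then $\liminf_nG(\frac{w^n+\bar x}2)\ge r$, so

$$\tfrac12G(w^n)+\tfrac12G(\bar x)-G\big(\tfrac{w^n+\bar x}2\big)\to0.$$

Both summands of $G$ are convex, so the same holds with $\|\cdot\|^2$ in place of $G$. By local uniform rotundity, $w^n\to\bar x$. Now (R) follows by homogeneity.

*Condition* (F) *holds for $X=J$.* Let a face $F$ contain a bounded closed convex set $M$ that is not weakly compact. The weak\* closure of $M$ in $E^{**}$ contains a point $(t,z)$ with $z\notin J$. Since $z\ge0$, we have $\lim_iz_i=2\gamma$ for some $\gamma>0$.

Fix $y\in W$. Choose $N_1<N_2<\cdots$ such that $z_i>\gamma$ for $i>N_1$ and $y_i\le2^{-n}$ for $i>N_n$. Choose $(t_n,w^n)\in M$ with $w^n_i>\gamma$ for $N_n<i\le N_{n+1}$. The point $\sum_n2^{-n}(t_n,w^n)$ lies in $M$. Its second component has positive coordinates and dominates $\gamma y$ beyond $N_1$. So $F$ contains a point $(1,w)$ with $w\ge\varepsilon y$ for some $\varepsilon>0$.

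The set $M$ does not lie in a ray. Averaging $(1,w)$ with another point of $F\cap(\{1\}\times W)$ and halving $\varepsilon$, we may assume that $G(w)<r$. Since $w+s(w-y)\ge(1-s/\varepsilon)w$, we have $w+s(w-y)\in W$ for small $s>0$. The identity

$$(1+s)(1,w)=(1,w+s(w-y))+s(1,y)$$

gives $(1,y)\in F$. Hence $F=K$. So for $X=J$, all statements of Theorem 5.2 hold.

*Condition* (F) *fails for $X=c_0$.* The set $F:=\{(t,x)\in K\mid\sup_{i\text{ odd}}2^ix_i<\infty\}$ is a face. For small $\varepsilon>0$, it omits the point $(1,x^0+\varepsilon(2^{-i/2})_i)$ of $K$. It contains all points $(1,x^0+y)$ with $y\in c_0$ supported on the even indices and $0\le y_i\le\varepsilon$. These points form a bounded closed convex set that is not weakly compact.

## 6 Conclusions

For closed convex cones with a base in quasi-complete Hausdorff locally convex spaces, the independent conditions (B), (F) and (R) decide whether extended Henig properly efficient points are dense in the efficient set of every closed convex set. When density fails, so does existence. The relatively solid dilating cones of [13] make this result possible, because they allow the approximation to take place in the Banach space spanned by a bounded base. For closed pointed cones in Banach spaces, the classical ABB theorem for all closed convex sets is equivalent to strict cone separation.

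Several questions lie outside these results. We have not treated nonclosed pointed cones. For the extended concept, we have also not treated general cones with incomplete closed bounded subsets, or cones whose strictly positive functionals are all discontinuous. Finally, our necessity results concern the class of all closed convex sets. Smaller classes, such as the weakly compact convex subsets of a nonreflexive Banach space, admit more cones.

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
2. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Kuhn, H.W., Tucker, A.W. (eds.) Contributions to the Theory of Games II, pp. 87–91. Princeton University Press, Princeton (1953)
3. Bednarczuk, E.M., Song, W.: Some more density results for proper efficiencies. J. Math. Anal. Appl. **231**, 345–354 (1999)
4. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. **303**, 517–527 (1987)
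5. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. **338**, 105–122 (1993)
6. Casini, E., Miglierina, E.: The geometry of strict maximality. SIAM J. Optim. **20**, 3146–3160 (2010)
7. Daniilidis, A., De Bernardi, C.A., Miglierina, E.: ABB theorems: results and limitations in infinite dimensions. J. Optim. Theory Appl. **207**(2), Article 38 (2025)
8. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
9. Fu, W.T.: On the density of proper efficient points. Proc. Amer. Math. Soc. **124**, 1213–1217 (1996)
10. Gallagher, R.J., Saleh, O.A.: Two generalizations of a theorem of Arrow, Barankin, and Blackwell. SIAM J. Control Optim. **31**, 247–256 (1993)
11. García-Castaño, F., Melguizo-Padial, M.Á.: Existence and density theorems of Henig global proper efficient points. arXiv:2401.10103 (2024)
12. Göpfert, A., Tammer, C., Zălinescu, C.: A new ABB theorem in normed vector spaces. Optimization **53**, 369–376 (2004)
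13. Günther, C., Khazayel, B., Tammer, C.: Vector optimization w.r.t. relatively solid convex cones in real linear spaces. J. Optim. Theory Appl. **193**, 408–442 (2022)
14. Hartley, R.: On cone-efficiency, cone-convexity and cone-compactness. SIAM J. Appl. Math. **34**, 211–222 (1978)
15. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
16. Jahn, J.: A generalization of a theorem of Arrow, Barankin, and Blackwell. SIAM J. Control Optim. **26**, 999–1005 (1988)
17. James, R.C.: Weak compactness and separation. Canad. J. Math. **16**, 204–206 (1964)
18. Jameson, G.J.O.: Convex series. Proc. Cambridge Philos. Soc. **72**, 37–47 (1972)
19. Klee, V.L.: Separation properties of convex cones. Proc. Amer. Math. Soc. **6**, 313–318 (1955)
20. Klee, V.L.: On a question of Bishop and Phelps. Amer. J. Math. **85**, 95–98 (1963)
21. Newhall, J., Goodrich, R.K.: On the density of Henig efficient points in locally convex topological vector spaces. J. Optim. Theory Appl. **165**, 753–762 (2015)
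22. Petschke, M.: On a theorem of Arrow, Barankin, and Blackwell. SIAM J. Control Optim. **28**, 395–401 (1990)
23. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)
24. Zhang, Z.H., Liu, C.Y.: Convexities and existence of the farthest point. Abstr. Appl. Anal. **2011**, Article 139597 (2011)
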